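\documentclass[12pt]{article}
\usepackage{mathpazo,amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Learning Behavioral Types:\\ Zero Patterns, Conditioning and Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When type-level choice probabilities are known, the shares of $n$ alternatives
generically identify the distribution of $r$ behavioral types if the types can be
matched to distinct alternatives that they may choose. We ask how many
observations this takes. The answer depends on the \emph{depth} $\ell$ of the
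pattern of possible choices: the greatest length that a shortest augmenting path
can have. For every zero pattern with a matching, perturbing the admissible entries
of a bounded matrix by independent uniform noise of size $\delta$ leaves a median
smallest singular value of $\delta^{\ell}$ in the worst case, up to factors
$n^{O(\ell)}$. Hence, under independent random trembles of size $\delta$, the
worst-case sample size is polynomial in $n$ and $1/\delta$ on a class of patterns
if and only if their depths are bounded. Familiar nested models are globally
identified, yet have the largest possible depth, $r$. A second choice occasion with
a matching lowers the depth to $O(\log r)$, and no fixed number of occasions does
better in general. With five such occasions, independent trembles and type shares
bounded away from zero, quasi-polynomially many observations also recover unknown
choice probabilities, up to labels.\\
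\textbf{JEL codes:} C13, C25, D91\\
\textbf{Keywords:} stochastic choice, identification, matchings, sample
complexity, smoothed analysis.
\end{abstract}

\section{Introduction}

Aggregate choices mix the behavior of people who differ in what they notice, value
or can afford. Kops, Manzini, Mariotti and Pasichnichenko \cite{KMMP} show that
whether the mixture can be undone depends on very little. The distribution of
behavioral types is generically identified exactly when the types can be matched to
distinct alternatives at which they are possible. It is globally identified if that
matching is unique. These statements concern exact choice shares, whereas an analyst
has a finite sample. Does the list of possible choices also tell her how large the
sample must be? This paper shows that it does, for every such list, in a worst-case
sense that excludes exact numerical coincidences.

To see why a matching is not the whole answer, consider ten types and ten products,
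where the $k$th type may choose any of the first $k$ products. There is a unique
matching, so identification is global. Nevertheless there are baseline behaviors
with the following property. However each type scatters five percent of its choices
over its possible products, two populations \emph{with no type in common} have
choice shares within $10^{-9}$ of each other in total variation.

We work with the model
\begin{equation}\label{eq:model}
p=M\pi ,
\end{equation}
where $p$ lists the shares of $n$ alternatives, $\pi$ is the distribution of $r$
types, and the columns of $M$ are the type-level choice probabilities. As in
\cite{KMMP}, one-occasion identification means that $M$ has full column rank, so
that an analyst who knows $M$ can solve for $\pi$. We give genericity a size: each
column of $M$ is an arbitrary baseline, disturbed by an independent random tremble
of size $\delta$ that respects the structural zeros.

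The results turn on one number. Suppose that some types hold distinct alternatives
and a further type arrives. It takes one of its possible alternatives, perhaps
displacing the holder, who then does the same, until someone takes a free
alternative. The \emph{depth} $\ell$ is the number of moves that this requires in
the least favorable starting position. A matching exists if and only if the depth is
finite. We show that the value of the depth is the exponent in the cost of learning.

First, for an arbitrary zero pattern with a matching, we determine how close to rank
deficiency a randomly perturbed matrix can typically be. The answer is
$\delta^{\ell}$, up to factors $n^{O(\ell)}$ (Theorem \ref{thm:sv}).

Second, we deduce that the sample needed to estimate $\pi$ with $M$ known grows, for
the least favorable baseline, like a power of $1/\delta$ between $2\ell-3$ and
$2\ell$ (Theorem \ref{thm:sample}). Expansion in Hall's condition makes the depth
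small. Uniqueness of the matching does not (Theorem \ref{thm:depth}).

Third, repeated choices help a great deal. If two occasions each have a matching,
the pattern of choice histories has depth $O(\log r)$. This order cannot be improved
with any fixed number of occasions (Theorem \ref{thm:occasions}). Five occasions
with matchings give a quasi-polynomial sample size even when the choice
probabilities are unknown, provided that no type is too rare (Theorem
\ref{thm:unknown}).

The main difficulty is the lower bound on the singular value in Theorem
\ref{thm:sv}. A baseline may contain any number of algebraic near-dependencies, and
these need not resemble a matching. We measure how well each alternative is
explained by all types but one. We then show that this profile, rather than the
matrix itself, is always supported by a partial matching along which it changes
slowly.

\subsection{Related literature}

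The framework and the matching criterion are from \cite{KMMP}. The link between
generic rank and matchings is classical (Edmonds \cite{Edmonds}). Dardanoni
\emph{et al.} \cite{DMMT} identify cognitive types by inverting a structured matrix,
and Allman \emph{et al.} \cite{AMR} obtain generic identification from several
conditionally independent observations. Our concern is the sample size behind
results of this kind.

Perturbing a worst-case input at random is the smoothed analysis of Spielman and
Teng \cite{ST}. Sankar, Spielman and Teng \cite{SST} prove polynomial bounds on the
condition number when all entries are perturbed. They also treat zero-preserving
perturbations of symmetric matrices with a perturbed diagonal, and show by a
bidiagonal example that the bounds fail for general patterns. Theorem \ref{thm:sv}
says exactly which patterns admit such bounds, and with what power of $\delta$.

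Work on structured random matrices treats particular classes of patterns. Rudelson
and Zeitouni \cite{RZ} and Cook \cite{Cook} obtain polynomial bounds for dense,
broadly connected patterns. Jain \emph{et al.} \cite{JJLO} treat block band
matrices, with an exponent proportional to the number of blocks, and Tikhomirov
\cite{Tik} treats inhomogeneous matrices with a diagonal shift. Viswanath and
Trefethen \cite{VT} show that random triangular matrices are exponentially
ill-conditioned. Huang, Rudelson and Tikhomirov \cite{HRT} use matchings in trees to
exhibit small singular values of sparse matrices. Some of these papers allow
discrete entries, which we do not, and have better constants in their own settings.
We know of no earlier two-sided result for all patterns.

We borrow several standard tools. Augmenting paths go back to Berge \cite{Berge},
and the observation that expansion keeps them short is used by Motwani
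\cite{Motwani}. The passage from singular values to distances between a column and a
span follows Rudelson and Vershynin \cite{RV}. For unknown choice probabilities we
use simultaneous diagonalization (Leurgans \emph{et al.} \cite{LRA}). Bhaskara
\emph{et al.} \cite{BCMV} analyze its stability and give a smoothed analysis of
tensor decompositions without structural zeros.

\section{Framework and definitions}

Let $T$ be a set of $r$ types and $X$ a set of $n\ge2$ alternatives. A
\emph{pattern} assigns to each type $t$ the nonempty set $S_t\subseteq X$ of
alternatives at which it is possible. For $U\subseteq T$ write
$S(U)=\bigcup_{t\in U}S_t$. A real $n\times r$ matrix $W$ \emph{conforms} to the
pattern if $W_{xt}=0$ whenever $x\notin S_t$. Its column $t$ is $W_t$. We write
$\|\cdot\|$ for the Euclidean norm, $e_x$ for a unit coordinate vector, and
\[
\sigma(W)=\min_{\|u\|=1}\|Wu\|
\]
for the smallest singular value. If $\sigma(W)>0$, then
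$W^{+}=(W^{\top}W)^{-1}W^{\top}$.

A \emph{partial matching} is an injective map $\mu$ from a subset $\dom\mu$ of $T$
to $X$ with $\mu(t)\in S_t$. It is a \emph{matching} if $\dom\mu=T$. The
alternatives in its image are \emph{taken} and the others are \emph{free}.

\begin{defn}
Let $\mu$ be a partial matching and $t\notin\dom\mu$. A \emph{displacement chain} of
length $k$ is a sequence $t_1=t,x_1,t_2,x_2,\dots,t_k,x_k$ in which
$x_i\in S_{t_i}$ for all $i$, $x_i=\mu(t_{i+1})$ for $i<k$, and $x_k$ is free. The
\emph{depth} $\ell$ of the pattern is the maximum over all $(\mu,t)$ of the length
of a shortest chain. It is infinite if some $(\mu,t)$ has no chain.
\end{defn}

A shortest chain is an augmenting path: moving each $t_i$ to $x_i$ enlarges $\mu$.
Finite depth therefore yields a matching. Conversely, if $m$ is a matching, the rule
$x_i=m(t_i)$ produces a chain through distinct types, so $\ell\le r$.

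\begin{example}\label{ex:basic}
If every type is possible at every alternative and $r\le n$, then $\ell=1$. Now let
$T=X=\{1,\dots,r\}$ and $S_t=\{1,\dots,t\}$, the \emph{nested} pattern. Give
alternative $t-1$ to type $t$ for each $t\ge2$, and let type $1$ arrive. The only
free alternative is $r$, and each displacement raises the index of the moving type
by at most one. Hence $\ell=r$.
\end{example}

Every matrix near a singular one is badly conditioned, so genericity alone gives no
bound on the sample size. We use the following quantitative version.

\begin{defn}
A \emph{baseline} is a conforming column-stochastic matrix $A$. For
$\delta\in(0,1)$, its \emph{$\delta$-tremble} is the random matrix with columns
\[
M_t=(1-\delta)A_t+\delta\xi_t ,
\]
where the $\xi_t$ are independent and $\xi_t$ is uniform on the simplex of
distributions over $S_t$.
\end{defn}

The trembles are drawn once and become part of the description of the types. Almost
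surely, $M_{xt}>0$ exactly when $x\in S_t$. The analyst then sees $N$ independent
choices from $p=M\pi$.

\begin{defn}
For $\varepsilon\in(0,1/2)$, the \emph{sample size} $N_\varepsilon(M)$ is the least
$N\ge1$ for which some estimator $\hat\pi$, which may use $M$, satisfies
$\Pr(\|\hat\pi-\pi\|_1\le\varepsilon)\ge2/3$ for every type distribution $\pi$.
\end{defn}

If there is no matching, $M$ has dependent columns and $N_\varepsilon(M)=\infty$.

\section{Characterizing the sample size}

\subsection{The smallest singular value}

Our first result is about matrices with arbitrary real entries. It needs only a weak
form of randomness.

\begin{defn}
A random vector $w$ supported on $S\subseteq X$ is \emph{$\delta$-diffuse} on $S$
if, for every $\eta>0$ and every $a\in\R^X$ that does not vanish on $S$,
\[
\Pr\Big(|\langle a,w\rangle|\le\eta\max_{x\in S}|a_x|\Big)\le\eta/\delta .
\]
\end{defn}

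Independent coordinates with densities at most $1/(2\delta)$ have this property,
whatever their means. Examples are uniform noise on $[-\delta,\delta]$ and Gaussian
noise with standard deviation $\delta$. Columns of a $\delta$-tremble are
$\delta/(4n)$-diffuse (Lemma \ref{lem:diffuse}).

\begin{thm}\label{thm:sv}
Let the pattern have depth $\ell<\infty$, and let $\delta,\beta\in(0,1)$.

(i) Let $W$ be a random conforming matrix whose columns are independent, with $W_t$
$\delta$-diffuse on $S_t$. Put $b=\max\{1,\max_{x,t}|W_{xt}|\}$. With probability at
least $1-\beta$,
\[
\sigma(W)\ge\Big(\frac{\beta\delta}{4n^2r^3b}\Big)^{\ell}.
\]

(ii) There is a conforming $0$--$1$ matrix $A$ such that, for every conforming $E$,
\[
\sigma(A+E)\le\Big(n\max_{x,t}|E_{xt}|\Big)^{\ell}.
\]
\end{thm}
\begin{proof}
See Appendix \ref{app:sv}.
\end{proof}

In particular, let the admissible entries of $E$ be independent and uniform on
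$[-\delta,\delta]$, and let $A$ range over the conforming matrices with entries in
$[-1,1]$. Then
\[
\Big(\frac{\delta}{16n^2r^3}\Big)^{\ell}\ \le\ \inf_A\ \operatorname{median}\,
\sigma(A+E)\ \le\ (n\delta)^{\ell}.
\]
So the exponent of $\delta$ is exactly the depth. The matrix in (ii) is the
incidence matrix of a partial matching. Part (i) says that no other arrangement of
magnitudes or cancellations produces a higher exponent.

\subsection{From conditioning to observations}

\begin{thm}\label{thm:sample}
Let the pattern have depth $\ell<\infty$, and let $M$ be the $\delta$-tremble of a
baseline.

(i) For every baseline, with probability at least $1-\beta$,
\[
N_\varepsilon(M)\le\Big\lceil\frac{3r}{\varepsilon^2}
\Big(\frac{16n^3r^3}{\beta\delta}\Big)^{2\ell}\Big\rceil .
\]

(ii) Suppose that $\ell\ge2$ and $\delta<1/2$. There is a baseline such that, for
every realization of the trembles, two type distributions with disjoint supports
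have choice shares within total variation distance $(2\delta)^{\ell-1}$. For this
baseline, with probability at least $1-\beta$,
\[
N_\varepsilon(M)\ge\frac{\beta}{18n^2r}\Big(\frac1{2\delta}\Big)^{2\ell-3}.
\]
\end{thm}
\begin{proof}
See Appendix \ref{app:sample}.
\end{proof}

The estimator in (i) is least squares. The lower bound applies to all estimators.
Together they give the counterpart, for finite samples, of the matching criterion
in \cite{KMMP}.

\begin{cor}
For a class of patterns, the following are equivalent.

(i) The depths are bounded.

(ii) There is a polynomial $f$ such that, for every pattern in the class, every
baseline and every $\delta$, we have $N_{1/4}(M)\le f(n,1/\delta)$ with probability
at least $1/2$.
\end{cor}
\begin{proof}
Theorem \ref{thm:sample}(i) gives one direction, since $r\le n$. For the other, note
that (ii) forces finite depth. If some pattern had $\ell\ge2$ and $2\ell-3>\deg f$,
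then Theorem \ref{thm:sample}(ii) with $\beta=1/4$ would contradict (ii) for small
$\delta$.
\end{proof}

\begin{rem}
Theorem \ref{thm:sv} is also useful when $M$ is unknown. Two populations that share
$M$ satisfy $\|p-p'\|\ge\sigma(M)\|\pi-\pi'\|$. Comparing their empirical shares
thus tests whether their compositions agree. The bound on $\sigma(M)$ calibrates
this test using only the pattern and $\delta$.
\end{rem}

\subsection{What makes a pattern shallow}

For $Y\subseteq X$, let $T(Y)$ be the set of types possible at some alternative in
$Y$.

\begin{thm}\label{thm:depth}
Suppose that a matching exists, and let $\lambda>1$.

(i) If $|S(U)|\ge\lambda|U|$ for all $U\subseteq T$, then
$\ell\le1+\log_\lambda r$.

(ii) Let $n=r$. Suppose that every $U\subseteq T$ has $|S(U)|\ge\lambda|U|$ or
$|S(U)|>r/2$, and that every $Y\subseteq X$ has $|T(Y)|\ge\lambda|Y|$ or
$|T(Y)|>r/2$. Then $\ell\le2+2\log_\lambda r$.

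(iii) Let $n=r$, and let the matching $m$ be unique. Then $\ell$ is the greatest
length of a sequence of distinct types $j_1,\dots,j_k$ in which each $j_{i+1}$ is
possible at $m(j_i)$.
\end{thm}
\begin{proof}
See Appendix \ref{app:depth}.
\end{proof}

Hall's condition \cite{Hall} is the inequality in (i) with $\lambda=1$. Any fixed
$\lambda>1$ already gives a quasi-polynomial sample size, and $\lambda=r^{c}$ with
fixed $c>0$ gives a polynomial one. In particular, part (ii) and Theorem
\ref{thm:sv} yield polynomial bounds for square expanders in which each type has far
fewer than $n$ possible alternatives. Part (iii) concerns the patterns for which
identification is most secure. Those are solved by successive elimination, and the
depth counts the stages.

\section{Multiple choice occasions}

Now each agent chooses on $J$ occasions, independently given her type. Occasion $j$
has its own menu of at most $n$ alternatives, its own pattern $(S_{jt})_{t\in T}$
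and its own baseline. The matrix $M_j$ is the $\delta$-tremble of that baseline,
with trembles independent across occasions. One observation is one agent's
\emph{history} of $J$ choices. Its distribution is $H\pi$, where
\[
H_t=(M_1)_t\otimes\dots\otimes(M_J)_t .
\]
The matrix $H$ conforms to the \emph{history pattern}
$S_{1t}\times\dots\times S_{Jt}$. Denote the depth of that pattern by $\ell_J$.

\subsection{Known choice probabilities}

\begin{thm}\label{thm:occasions}
Fix $J\ge1$.

(i) Suppose that $\ell_J<\infty$. There is a constant $C$, depending only on $J$,
such that for all baselines, with probability at least $1-\beta$,
\[
N_\varepsilon(H)\le\varepsilon^{-2}\Big(\frac n{\beta\delta}\Big)^{C\ell_J}.
\]
If $\delta<1/(2J)$, there are baselines for which
$N_\varepsilon(H)\ge\frac13(2J\delta)^{-(\ell_J-1)}$ for every realization.

(ii) If at least two occasions have a matching, then $\ell_J\le2+\log_{3/2}r$.

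(iii) For arbitrarily large $r$ there is a pattern with $n=r$ and a unique matching
whose repetition on all $J$ occasions has
\[
\ell_J\ge\frac{\log r}{J\log(J+1)} .
\]
\end{thm}
\begin{proof}
See Appendix \ref{app:occasions}.
\end{proof}

For identification of $\pi$, a second occasion is redundant once the first has a
matching. For estimation it can replace an exponent of order $r$ by one of order
$\log r$. The reason is that a type with two possible alternatives can produce mixed
histories, so the history pattern expands even if the original pattern does not.

\subsection{Unknown choice probabilities}

Theorem 10 of \cite{KMMP} shows that three occasions with matchings generically
identify both $\pi$ and the $M_j$, up to labels. The next result supplies a sample
size.

\begin{thm}\label{thm:unknown}
Suppose that every occasion has a matching. Either let $J=3$ and let $L$ be the
larger of the depths of the first two occasions, or let $J=5$ and
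$L=2+\log_{3/2}r$. There are an absolute constant $C$ and an estimator, using only
the data and $r$, with the following property. For all baselines, with probability
at least $1-\beta$ over the trembles, and for every $\pi$ with
$\min_t\pi_t\ge\varepsilon$,
\[
\Big\lceil\varepsilon^{-C}\Big(\frac n{\beta\delta}\Big)^{CL}\Big\rceil
\]
observations suffice to estimate every entry of $\pi,M_1,\dots,M_J$ within
$\varepsilon$, up to a common relabeling of the types, with probability at least
$2/3$.
\end{thm}
\begin{proof}
See Appendix \ref{app:unknown}.
\end{proof}

The estimator minimizes the distance to the empirical distribution. We make no claim
about its running time.

\section{Applications}

\subsection{Consideration capacities and incomplete preferences}

Two models in \cite{KMMP} lead, after relabeling, to the nested pattern of Example
\ref{ex:basic}. In one, which extends \cite{DMMT}, types differ in how many
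alternatives they can consider. In the other, they differ in how finely they
discriminate along a common ranking. Both are globally identified, and both have
depth $r$. Theorem \ref{thm:sample}(ii) with $r=10$ and $\delta=0.05$ gives the
figure in the introduction. For any fixed $\delta<1/2$, the worst-case sample size
grows exponentially in the number of types.

Two changes of design remove most of this cost. The first is a finer menu. If
$S_t=\{1,\dots,2t\}$, then Theorem \ref{thm:depth}(i) gives $\ell\le1+\log_2r$.

The second is to observe each agent twice. A set $U$ of nested types then has at
least $|U|^2$ possible histories. By \eqref{eq:growth} below, the sets of types
reached by successive displacements have sizes at least $1,2,5,26,\dots$. Hence
$\ell_2\le2+\log_2\log_2r$ for $r\ge2$. With up to $25$ types, the depth falls from
$r$ to at most $3$.

\subsection{Type-specific states}

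In the type--state model of \cite{KMMP}, type $t$ chooses $c_t(s)$ in state $s$.
Suppose that each type has its own state distribution $f_t$, and that these are
independent and $\delta$-diffuse on the set of states. Since
$\langle a,M_t\rangle=\langle a\circ c_t,f_t\rangle$, the column $M_t$ is
$\delta$-diffuse on the range of $c_t$. Theorem \ref{thm:sv}(i) therefore applies to
the pattern formed by these ranges, however many states there are. It does not apply
when all types share one state distribution, because the columns are then dependent.

\section{Concluding remarks}

A list of possible choices contains more information than the matching criterion
extracts from it. Whether displacement chains exist decides identification. How long
they can be decides the worst-case cost of estimation. By that measure, a globally
identified model can be far worse than one that is only generically identified.

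Our lower bounds concern the least favorable baseline, and a particular $M$ may be
much better conditioned. The powers of $n$ in the upper bounds are not optimized.
When $\delta$ is held fixed, the logarithms of our upper and lower bounds can differ
by a factor of order $\log n$. We leave open the complexity of computing the depth,
the case of a common state distribution, and whether three occasions suffice for the
quasi-polynomial bound in Theorem \ref{thm:unknown}.

\appendix
\section{Proofs}

Given a partial matching $\mu$ and $t\notin\dom\mu$, define
\[
U_1=\{t\},\qquad U_{k+1}=\{t\}\cup\mu^{-1}(S(U_k)).
\]
These sets increase with $k$. The length of a shortest chain is the least $k$ for
which $S(U_k)$ contains a free alternative. For every smaller $k$,
\begin{equation}\label{eq:growth}
|U_{k+1}|=|S(U_k)|+1 .
\end{equation}
We call $(\mu,t)$ \emph{extremal} if its shortest chain has length equal to the
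depth.

\subsection{Proof of Theorem \ref{thm:sv}}\label{app:sv}

Part (i) is the case $J=1$ of the following statement.

\begin{prop}\label{prop:main}
Let the pattern have depth $\ell<\infty$, let $\delta,\beta\in(0,1)$, and let
$J\ge1$. Let $W$ be a random conforming matrix with independent columns. Suppose
that
\begin{equation}\label{eq:smallball}
\Pr\Big(|\langle a,W_t\rangle|\le\eta^{J}\max_{x\in S_t}|a_x|\Big)\le\eta/\delta
\end{equation}
for all $t$, all $\eta>0$ and all $a$ that do not vanish on $S_t$. Put
\[
K=\Big(\frac{nr^2}{\beta\delta}\Big)^{J},\qquad
b=\max\{1,\max_{x,t}|W_{xt}|\},\qquad \Lambda=4nrbK .
\]
Then $\sigma(W)\ge\Lambda^{-\ell}$ with probability at least $1-\beta$.
\end{prop}

\begin{proof}
\emph{Step 1: full rank.} Take a matching $m$. The minor on the rows $m(T)$ is
nonzero for the matrix with columns $e_{m(t)}$. Replace these columns by the $W_t$,
one at a time. At each replacement the minor is a linear function of the new column
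that is nonzero at $e_{m(t)}$. Letting $\eta\to0$ in \eqref{eq:smallball} shows that
it remains nonzero almost surely. So we may assume that $W$ has rank $r$.

\emph{Step 2: a good event.} Let $\Pi$ be a random matrix independent of $W_j$. We
claim that
\begin{equation}\label{eq:good}
\|\Pi e_x\|\le K\|\Pi W_j\|\quad\text{for all }x\in S_j
\end{equation}
fails with probability at most $\beta/(nr^2)$. Condition on $\Pi$, and let $x$
maximize $\|\Pi e_x\|$ over $S_j$. If the maximum is zero there is nothing to prove.
Otherwise let $a=\Pi^{\top}\Pi e_x/\|\Pi e_x\|$. Then $a_x=\|\Pi e_x\|$ and
$|\langle a,W_j\rangle|\le\|\Pi W_j\|$. The claim follows from \eqref{eq:smallball}
with $\eta=\beta\delta/(nr^2)$.

For $t\ne j$ and $x\in X$, consider the orthogonal projections onto the orthogonal
complements of the following spans:
\begin{itemize}
\item $P^{t}$, for the span of all columns except $W_t$;
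\item $Q^{tj}$, for the span of all columns except $W_t$ and $W_j$;
\item $R^{tjx}$, for the span of $e_x$ and all columns except $W_t$ and $W_j$.
\end{itemize}
We require \eqref{eq:good} for each $P^t$ with column $t$, and for each $Q^{tj}$ and
$R^{tjx}$ with column $j$. These are $r+r(r-1)(n+1)\le nr^2$ events, because
$r\le n$. All of them hold with probability at least $1-\beta$. The rest of the
argument is deterministic.

\emph{Step 3: a bound on the rescaled inverse.} Fix $t$. Let $V$ be $W$ with column
$t$ removed, and put $Z=V^{+}$ and $P=P^t$, so that $VZ=I-P$. Define
\[
y_x=\|Pe_x\|\quad(x\in X),\qquad h_j=\max_{x\in S_j}y_x\quad(j\in T).
\]
We claim that
\begin{equation}\label{eq:key}
h_j\,|Z_{jx}|\le2K\,y_x\qquad\text{for all }j\ne t\text{ and }x\in X .
\end{equation}
We may assume that $Z_{jx}\ne0$. Write $Q=Q^{tj}$, $R=R^{tjx}$, $v=QW_j\ne0$, and
$q_z=Qe_z$ for $z\in X$. Row $j$ of $Z$ is $v^{\top}/\|v\|^2$, and
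$P=Q-vv^{\top}/\|v\|^2$. Hence
\[
q_x=Z_{jx}v+Pe_x
\]
is an orthogonal decomposition. It gives $\|q_x\|\ge|Z_{jx}|\,\|v\|$. Since
$\|RW_j\|$ is the distance from $v$ to the line through $q_x$, it also gives
\[
\|RW_j\|\le\|v-q_x/Z_{jx}\|=y_x/|Z_{jx}| .
\]
Now take $z\in S_j$ and write $q_z=cq_x+w$ with $w\perp q_x$. By \eqref{eq:good} for
$R$ and for $Q$,
\[
\|w\|=\|Re_z\|\le\frac{Ky_x}{|Z_{jx}|},\qquad
|c|\le\frac{\|q_z\|}{\|q_x\|}\le\frac{K\|v\|}{|Z_{jx}|\,\|v\|}=\frac K{|Z_{jx}|}.
\]
Apply $P$ and use $PQ=P$. This gives $y_z\le|c|y_x+\|w\|\le2Ky_x/|Z_{jx}|$, which
proves \eqref{eq:key}.

\emph{Step 4: extracting a partial matching.} Let $B=\{x:y_x^2<1/(2n)\}$. Call a
pair $(x,j)$ \emph{tight} if $x\in B\cap S_j$, $j\ne t$ and $h_j\le\Lambda y_x$. We
claim that the alternatives in $B$ can be assigned to distinct types along tight
pairs.

Suppose not. By Hall's theorem there is a set $Y\subseteq B$ such that the set $T_Y$
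of types forming a tight pair with some member of $Y$ has $|T_Y|<|Y|$. Define a
$Y\times Y$ matrix by
\[
F_{xz}=P_{xz}+\sum_{j\notin T_Y\cup\{t\}}V_{xj}Z_{jz}.
\]
Since $VZ=I-P$, the matrix $I-F$ has entries $\sum_{j\in T_Y}V_{xj}Z_{jz}$. Its rank
is less than $|Y|$, so $Fg=g$ for some $g\ne0$.

Each nonzero term in the sum defining $F_{xz}$ has $x\in S_j$ with $(x,j)$ not
tight. Thus $h_j>\Lambda y_x\ge0$, and \eqref{eq:key} gives
$|Z_{jz}|\le2Ky_z/h_j$. Also $|P_{xz}|\le y_xy_z$. It follows that $F_{xz}=0$ when
$y_z=0$, and that otherwise
\[
y_x|F_{xz}|\le y_z\Big(y_x^2+\frac{2rbK}{\Lambda}\Big)<\frac{y_z}{n}.
\]
Let $\gamma=\max_{x\in Y}y_x|g_x|$. If $\gamma=0$, then $g$ is supported where $y$
vanishes, so $g=Fg=0$. If $\gamma>0$, the last display gives
$y_x|g_x|<|Y|\gamma/n\le\gamma$ for all $x\in Y$. Both cases are contradictions, and
the claim is proved.

\emph{Step 5: following a chain.} Step 4 provides a partial matching $\mu$ with
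image $B$, made of tight pairs, with $t\notin\dom\mu$. It has a chain
$t=t_1,x_1,\dots,t_k,x_k$ with $k\le\ell$. For $i<k$, tightness gives
$h_{t_{i+1}}\le\Lambda y_{x_i}\le\Lambda h_{t_i}$. Since $x_k$ is free, it lies
outside $B$. Therefore
\[
(2n)^{-1/2}\le y_{x_k}\le h_{t_k}\le\Lambda^{\ell-1}h_t .
\]
By \eqref{eq:good} for $P^t$,
\[
\|P^tW_t\|\ge h_t/K\ge K^{-1}(2n)^{-1/2}\Lambda^{-(\ell-1)} .
\]
This holds for every $t$. A unit vector $u$ has some $|u_t|\ge r^{-1/2}$, and
$\|Wu\|\ge|u_t|\,\|P^tW_t\|$. As $K\sqrt{2nr}\le\Lambda$, we obtain
$\sigma(W)\ge\Lambda^{-\ell}$.
\end{proof}

Part (ii) follows from the next lemma with $\theta=n\max|E_{xt}|$, because
$\|u\|\ge1$ and the Euclidean norm is at most the $\ell_1$ norm.

\begin{lem}\label{lem:series}
Let $(\mu,t)$ be extremal. Let $A$ have columns $A_j=e_{\mu(j)}$ for $j\in\dom\mu$
and zero columns otherwise. Let $E$ conform, with $\|E_j\|_1\le\theta$ for
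$j\in\dom\mu$. Then there is a vector $u$ with $u_t=1$ and
$\|(A+E)u\|_1\le\|E_t\|_1\,\theta^{\ell-1}$.
\end{lem}
\begin{proof}
Put $u^1=e_t$ and $u^{k+1}=-A^{\top}Eu^k$. By induction $u^k$ is supported on $U_k$,
and for $k\ge2$ it is supported on $\dom\mu$. Thus
$\|Eu^{k+1}\|_1\le\theta\|Eu^k\|_1$. For $k<\ell$, the vector $Eu^k$ is supported on
$S(U_k)$, all of whose members are taken. Since $AA^{\top}$ is the identity on taken
coordinates, $Au^{k+1}=-Eu^k$. Also $Au^1=0$. For $u=u^1+\dots+u^\ell$ the sum
telescopes to $(A+E)u=Eu^{\ell}$, and $u_t=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sample}}\label{app:sample}

\begin{lem}\label{lem:diffuse}
Each column $M_t$ of a $\delta$-tremble is $\delta/(4n)$-diffuse on $S_t$.
\end{lem}
\begin{proof}
After scaling, assume that $\max_{S_t}|a|=a_x=1$ for some $x\in S_t$. The bound is
trivial for $\eta\ge1/2$, so let $\eta<1/2$. If $a\ge1/2$ on $S_t$, then
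$\langle a,M_t\rangle\ge1/2$ and the probability is zero. Otherwise $a_x-a_z>1/2$
for some $z\in S_t$. Condition on all other coordinates of $\xi_t$. This fixes
$s=\xi_t(x)+\xi_t(z)$ and leaves $\xi_t(x)$ uniform on $[0,s]$. The conditional
probability that $|\langle a,M_t\rangle|\le\eta$ is at most $4\eta/(\delta s)$. If
$|S_t|=2$ then $s=1$, and otherwise $s$ has the $\mathrm{Beta}(2,|S_t|-2)$
distribution. In both cases $\mathbb E[1/s]=|S_t|-1\le n$.
\end{proof}

\emph{Part (i).} Let $\hat p$ be the empirical shares and $\hat\pi=M^{+}\hat p$.
Since $\mathbb E\|\hat p-p\|^2\le1/N$, we have
$\mathbb E\|\hat\pi-\pi\|_1^2\le r/(N\sigma(M)^2)$. By Markov's inequality,
\begin{equation}\label{eq:ls}
N_\varepsilon(M)\le\big\lceil3r\,\varepsilon^{-2}\sigma(M)^{-2}\big\rceil .
\end{equation}
Apply Theorem \ref{thm:sv}(i) with $b=1$ and Lemma \ref{lem:diffuse}.

\emph{Part (ii).} Take an extremal $(\mu,t)$ and a baseline in which each
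$j\in\dom\mu$ chooses $\mu(j)$ for sure. Write $M=A+E$ with $A$ as in Lemma
\ref{lem:series}. Then $\|E_j\|_1\le2\delta$ for $j\in\dom\mu$, and $\|E_t\|_1=1$.
The lemma gives $u$ with $u_t=1$ and
$\|Mu\|_1\le\rho:=(2\delta)^{\ell-1}<1$.

Let $u^{+}$ and $u^{-}$ be the positive and negative parts of $u$, with masses
$s^{+}\ge1$ and $s^{-}$. The columns of $M$ sum to one, so $|s^{+}-s^{-}|\le\rho$.
In particular $s^{-}>0$. The distributions $\pi^{\pm}=u^{\pm}/s^{\pm}$ have disjoint
supports, and
\begin{equation}\label{eq:close}
\|M\pi^{+}-M\pi^{-}\|_1\le\frac{\|Mu\|_1+|s^{+}-s^{-}|}{s^{+}}\le2\rho .
\end{equation}
This proves the first assertion.

For the second, average each of $\pi^{\pm}$ with the uniform distribution on $T$.
The resulting type distributions are at $\ell_1$ distance $1>2\varepsilon$, and
their shares $p^{\pm}$ are at $\ell_1$ distance at most $\rho$. For each $x\in S(T)$
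fix a type $j$ that is possible at $x$. We have $\Pr(\xi_j(x)<\tau)\le n\tau$. So,
with probability at least $1-\beta$, every $x\in S(T)$ has
$p^{-}_x\ge\delta\beta/(2rn^2)$. On this event
\[
\chi^2(p^{+}\,\|\,p^{-})\le\frac{2rn^2\rho^2}{\delta\beta}.
\]
An $\varepsilon$-accurate estimator forces the two laws of the sample to be at total
variation distance at least $1/3$. By Pinsker's inequality that distance is at most
$(N\chi^2/2)^{1/2}$. Hence $N\ge\delta\beta/(9rn^2\rho^2)$, which is the stated
bound. \qed

\subsection{Proof of Theorem \ref{thm:depth}}\label{app:depth}

\emph{Part (i).} For an extremal pair, \eqref{eq:growth} gives
$r\ge|U_\ell|\ge\lambda^{\ell-1}$.

\emph{Part (ii).} Let $q=\lfloor\log_\lambda r\rfloor+1$, so that $\lambda^q>r$. Fix
$(\mu,t)$ with no chain of length at most $q$. If $|S(U_q)|\le r/2$, then the
hypothesis and \eqref{eq:growth} give $|S(U_q)|\ge\lambda^q>r$, which is impossible.
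Hence $|S(U_q)|>r/2$.

Let $Y_0\ne\varnothing$ be the set of free alternatives, and put
$Y_{k+1}=Y_0\cup\mu(T(Y_k)\cap\dom\mu)$. These sets increase. As $n=r$, exactly
$|Y_0|$ types lie outside $\dom\mu$, so $|Y_{k+1}|\ge|T(Y_k)|$. The same reasoning
as before gives $|Y_q|>r/2$. Thus some alternative lies in $S(U_q)\cap Y_q$. It is
reached from $t$ in at most $q$ moves, and at most $q$ further moves lead to a free
alternative. So $\ell\le2q$.

\emph{Part (iii).} Let $k$ be the greatest length of such a sequence. For any
$(\mu,t)$, the chain with $x_i=m(t_i)$ passes through distinct types, and $t_{i+1}$
is possible at $m(t_i)$. So $\ell\le k$.

Conversely, the relation ``$j\ne j'$ and $j$ is possible at $m(j')$'' has no cycle,
because a cycle would give a second matching. Let $g(j)$ be the greatest length of a
sequence ending at $j$. Then $m(j')\in S_j$ implies $g(j')\le g(j)$. A longest
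sequence $j_1,\dots,j_k$ has $g(j_i)=i$. Set $t=j_1$, set $\mu(j_{i+1})=m(j_i)$ for
$i<k$, and let $\mu=m$ off the sequence. The holder of a taken alternative $m(j')$
has $g$-value at most $g(j')+1$. Hence $g(t_i)\le i$ along every chain. The only
free alternative is $m(j_k)$, and it is possible only for types with $g\ge k$. So
$\ell\ge k$. \qed

\subsection{Proof of Theorem \ref{thm:occasions}}\label{app:occasions}

\emph{Part (i).} Fix $t$ and a nonzero array $a$ on its possible histories. Let
$(x_1,\dots,x_J)$ maximize $|a|$, and define
\[
c_i=\big\langle a,\ (M_1)_t\otimes\dots\otimes(M_i)_t\otimes
e_{x_{i+1}}\otimes\dots\otimes e_{x_J}\big\rangle,\qquad 0\le i\le J .
\]
Given the first $i-1$ factors, $c_i$ is a linear function of $(M_i)_t$ whose
coefficient at $x_i$ is $c_{i-1}$. By Lemma \ref{lem:diffuse}, the event
$\{c_{i-1}\ne0,\ |c_i|\le\eta|c_{i-1}|\}$ has probability at most $4n\eta/\delta$.
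So $H_t$ satisfies \eqref{eq:smallball} with $\delta/(4nJ)$ in place of $\delta$.
There are at most $n^J$ histories, and $r\le n^J$. Proposition \ref{prop:main} now
gives, with probability at least $1-\beta$,
\begin{equation}\label{eq:H}
\sigma(H)\ge\Big(\frac{\beta\delta}{16Jn^{3J+3}}\Big)^{J\ell_J}.
\end{equation}
The upper bound follows from \eqref{eq:ls}.

The lower bound is trivial if $\ell_J=1$. Otherwise take an extremal pair for the
history pattern. Let each $j\in\dom\mu$ follow the history $\mu(j)$ for sure in the
baselines. Then $\|H_j-e_{\mu(j)}\|_1\le2J\delta$. As in \eqref{eq:close}, two type
distributions with disjoint supports give history distributions within total
variation distance $\rho=(2J\delta)^{\ell_J-1}$. Telling them apart requires
$N\rho\ge1/3$.

\emph{Part (ii).} Split the occasions into two blocks, each containing an occasion
with a matching. The history pattern of each block then has a matching. So we may
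assume that $J=2$, with matchings $m_1$ and $m_2$. Call the histories
$d(j)=(m_1(j),m_2(j))$ \emph{diagonal}. Call a type \emph{rigid} if $d(j)$ is its
only possible history, and \emph{flexible} otherwise.

Each flexible type $j$ has a possible history that agrees with $d(j)$ in exactly one
coordinate. That history is not diagonal, and it can arise in this way from at most
two types. Take an extremal pair, and let $a_k$ be the number of flexible types in
$U_k$. Then $S(U_k)$ contains the $a_k$ diagonal histories of these types and at
least $a_k/2$ histories that are not diagonal. None of these can be held by a rigid
type. For $k<\ell_2$ they are all held by members of $U_{k+1}$, so
$a_{k+1}\ge\frac32a_k$. If $\ell_2\ge2$, then $d(t)$ is held by a type other than
$t$, which must be flexible. Hence $a_2\ge1$ and $r\ge(3/2)^{\ell_2-2}$.

\emph{Part (iii).} We build a rooted tree with levels $0,\dots,k$, whose nodes serve
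both as types and as alternatives. The root $t$ has $S_t=\{t\}$. Consider a node $j$
of level less than $k$, and a history $h\in(S_j)^J$ in which $j$ occurs. For each
such pair create a child $c$ of $j$. Let $S_c$ consist of $c$ and the entries of
$h$, and set $\mu(c)=h$.

Each $S_c$ consists of $c$ and some of its ancestors, so the identity is the unique
matching. The deepest entry of $\mu(c)$ is the parent of $c$, so $\mu$ is injective.
Since $|S_c|\le J+1$, we have $r\le(J+1)^{J(k+1)}$.

We claim that, if $j$ has level $i<k$, every history in $(S_j)^J$ is held by a type
of level at most $i+1$. If the history contains $j$, it is held by a child of $j$.
If not, it is possible for the parent of $j$, and we use induction on $i$. Thus
every chain from the root has length at least $k+1$, and
$\ell_J\ge k+1\ge\log r/(J\log(J+1))$. \qed

\subsection{Proof of Theorem \ref{thm:unknown}}\label{app:unknown}

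The next lemma is a standard stability property of simultaneous diagonalization
(compare \cite{LRA,BCMV}). We prove the form that we need.

\begin{lem}\label{lem:stable}
Let $F,G,\Gamma$ be column-stochastic matrices with $r$ columns and at most $D$
rows, where $D\ge2$. Let $\pi$ be a type distribution and $\kappa\in(0,1)$. Suppose
that $\sigma(F)$, $\sigma(G)$, all $\pi_t$, and all
$\|\Gamma_t-\Gamma_s\|_\infty$ with $s\ne t$ are at least $\kappa$. Let
$\pi',F',G',\Gamma'$ be any stochastic parameters of the same dimensions, with
\[
\Big\|\sum_t\pi_tF_t\otimes G_t\otimes\Gamma_t-
\sum_t\pi'_tF'_t\otimes G'_t\otimes\Gamma'_t\Big\|_1\le\rho .
\]
Then, after a relabeling of the types, corresponding entries of the two sets of
parameters differ by at most $(D/\kappa)^{c}\rho$, for an absolute constant $c$.
\end{lem}
\begin{proof}
Note that $r\le D$. Call a quantity \emph{moderate} if it is at most
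$(D/\kappa)^{O(1)}$. Write $\approx$ for equality up to a moderate multiple of
$\rho$. We may assume that $\rho$ is smaller than any given fixed power of
$\kappa/D$, since otherwise the conclusion is trivial.

Let $\Delta_x$ and $\Delta'_x$ be the diagonal matrices formed from row $x$ of
$\Gamma$ and of $\Gamma'$. Taking slices of the two arrays, and then summing over
$x$, gives
\begin{equation}\label{eq:slices}
F'\Delta'_x\diag(\pi')G'^{\top}\approx F\Delta_x\diag(\pi)G^{\top},\qquad
F'\diag(\pi')G'^{\top}\approx F\diag(\pi)G^{\top}.
\end{equation}
Put $\Phi=F^{+}F'$ and
$\Psi=\diag(\pi')G'^{\top}(G^{+})^{\top}\diag(\pi)^{-1}$. Both have moderate norm,
and \eqref{eq:slices} yields
\[
F'\Psi\approx F,\qquad \Phi\Psi\approx I,\qquad
\Phi\Delta'_x\Psi\approx\Delta_x .
\]
So $\Phi$ is invertible with moderate inverse, and $\Psi\Phi\approx I$. It follows
that $F'\approx F\Phi$ and $\Phi\Delta'_x\approx\Delta_x\Phi$. The last relation
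reads
\begin{equation}\label{eq:commute}
\Phi_{ts}(\Gamma'_{xs}-\Gamma_{xt})\approx0\qquad\text{for all }t,s,x .
\end{equation}

As $\Phi^{-1}$ is moderate, each row $t$ of $\Phi$ has an entry $\Phi_{t,s(t)}$ with
moderate reciprocal. By \eqref{eq:commute}, $\Gamma'_{s(t)}\approx\Gamma_t$. The
columns of $\Gamma$ are $\kappa$-separated, so $t\mapsto s(t)$ is a permutation.
Relabel so that it is the identity. Separation and \eqref{eq:commute} then give
$\Phi_{ts}\approx0$ for $s\ne t$. Hence $F'_t\approx\Phi_{tt}F_t$, and comparing
column sums gives $\Phi\approx I$ and $F'\approx F$.

Finally, multiply the second relation in \eqref{eq:slices} by $F^{+}$ to obtain
$\pi'_tG'_t\approx\pi_tG_t$. Summing coordinates gives $\pi'\approx\pi$, and then
$G'\approx G$.
\end{proof}

For $J=3$ take $(F,G,\Gamma)=(M_1,M_2,M_3)$. For $J=5$, let $F$ and $G$ be the
history matrices of occasions $\{1,2\}$ and $\{3,4\}$, and let $\Gamma=M_5$. In both
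cases the patterns of $F$ and $G$ have depth at most $L$; for $J=5$ this is Theorem
\ref{thm:occasions}(ii). By \eqref{eq:H}, each of $\sigma(F)$ and $\sigma(G)$ is at
least $(\beta\delta/n)^{O(L)}$ with probability at least $1-\beta/3$.

Any two columns of $\Gamma$ form a pattern with a matching, hence of depth at most
$2$. Apply Theorem \ref{thm:sv}(i) and Lemma \ref{lem:diffuse} to each pair, with
failure probability $\beta/(3r^2)$. With probability at least $1-\beta/3$, all
columns of $\Gamma$ are then separated by $(\beta\delta/n)^{O(1)}$. So, with
probability at least $1-\beta$, Lemma \ref{lem:stable} applies with $D=n^2$ and
$\kappa=\varepsilon(\beta\delta/n)^{O(L)}$.

Let the estimator be any $r$-type parameter vector whose history distribution is
closest in $\ell_1$ to the empirical one. The expected $\ell_1$ error of the
empirical distribution is at most $(n^J/N)^{1/2}$. With probability at least $2/3$,
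the fitted distribution is therefore within $\rho=6(n^J/N)^{1/2}$ of the true one.
Each $M_j$ is one of $F,G,\Gamma$ or a marginal of one of them. By Lemma
\ref{lem:stable}, all entries are estimated within $n(D/\kappa)^c\rho$. This is at
most $\varepsilon$ for the stated sample size when $C$ is large enough. \qed

\end{document}
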